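# On the Limits of Concentration of the Multivariate Wigner Distribution

Claude

*Autonomous unpublished manuscript*

**Keywords:** concentration measures, mixed states, multivariate signals, time-frequency analysis, uncertainty principle, Wigner distribution

**Abstract.** A region that contains a fraction $1-\varepsilon$ of the squared norm of the Wigner distribution of a single signal has area at least $(1-\varepsilon)/4$. It is shown that this uncertainty principle disappears for multivariate signals, that is, for mixed states. For all $\varepsilon,\delta\in(0,1/2]$, a signal with at most $(\varepsilon\delta)^{-C/\varepsilon}$ channels is constructed whose distribution has a fraction $1-\varepsilon$ of its squared norm in a region of area at most $\delta$. For convex regions, the best possible fraction tends to exactly $1/2$ as the area tends to zero. For $1\le p\le4/3$, additional channels do not help: the ratio of the $L^{p'}$ and $L^p$ norms of the distribution is maximized by a single Gaussian pulse.

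## Introduction

Time-frequency representations are commonly compared by their concentration, which is measured by the area they occupy or by their norms [1–3]. The usual reference is the linear frequency modulated (LFM) signal, whose discrete Wigner distribution occupies $N$ out of $N^2$ points.

In [1, Section 4.3] and [4], a signal is recorded by $N_S$ sensors and the Wigner distributions of all channels are added. The sum is inverted to obtain an autocorrelation matrix, from whose eigenvectors the components are extracted. It is argued there that additional sensors improve the representation, since cross-terms with random phases average out. This paper examines how far the concentration of such a distribution can be improved when the signal and the number of sensors are arbitrary.

For one channel, the area bound quoted in the abstract is the weak uncertainty principle [5]. The sharp norm inequalities are due to Lieb [6], and Janssen [7] and Jaming [8] proved that the support has infinite area. Vemuri's theorem [9] extends the last result to finitely many channels. The normalized square of the distribution of a mixed state was studied in [10], through inequalities that involve it together with its Fourier counterpart. Optimal $L^p$ concentration of a single signal was considered in [11], where cross-terms of pulses that separate around a fixed midpoint play an important role.

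The elementary area bound weakens in proportion to $N_S$. To our knowledge, it has not been known whether any positive bound holds for all $N_S$. The table summarizes the answers obtained here. Its entries are the supremum of the fraction of $\iint|W|^p$ contained in a region, over all multivariate signals, in the limit of vanishing area.

| Regions | $1\le p\le4/3$ | $4/3<p<2$ | $p=2$ | $2<p<\infty$ |
|---|---|---|---|---|
| convex | $0$ | $0$ | $1/2$ | $1$ |
| arbitrary | $0$ | not determined | $1$ | $1$ |

The main result is the value $1$ for arbitrary regions and $p=2$. This is the exponent that governs the inversion: if the distribution is kept only on a region that contains a fraction $1-\varepsilon$ of its squared norm, the autocorrelation is recovered with relative squared error $\varepsilon$.

Definitions are given in Section 1. The construction is presented in Section 2, first for discrete and then for analog signals. The bounds are derived in Section 3.

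## 1. Multivariate signals and concentration measures

### 1.1 Basic definitions

Consider a nonzero multivariate signal with channels $x_i\in L^2(\mathbb R)$ and finite energy $E=\sum_i\|x_i\|_2^2$. The number of channels $N_S$ may be countably infinite. The autocorrelation and the Wigner distribution are

$$
R(t_1,t_2)=\sum_i x_i(t_1)x_i^*(t_2),\qquad
W(t,\nu)=\int R\left(t+\tfrac\tau2,t-\tfrac\tau2\right)e^{-2\pi j\nu\tau}\,d\tau .
$$

The kernel $R$ defines a positive semidefinite operator with trace $E$. For a measurable region $D$ of area $|D|$, and for $W\in L^p$, the concentration is measured by

$$
\kappa_p(D)=\iint_D|W|^p\Big/\iint_{\mathbb R^2}|W|^p .
$$

We write $\widehat g(\zeta)=\int g(w)e^{-2\pi j\zeta\cdot w}dw$ and $1/p+1/p'=1$. For operators and matrices, $\|\cdot\|_2$ is the Hilbert–Schmidt (Frobenius) norm. The following standard properties will be used [5, 12].

- The map $R\mapsto W$ extends to a unitary map of $L^2(\mathbb R^2)$. In particular, $\|W\|_2=\|R\|_2$.
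- We have $|W|\le2E$, $|\widehat W|\le E$ and $E^2\le N_S\|R\|_2^2$.
- Every affine map of the $(t,\nu)$ plane with determinant one is realized by applying a common unitary operator to all channels.
- The pulse $2^{1/4}e^{-\pi t^2}$ has the distribution $\Gamma(z)=2e^{-2\pi|z|^2}$, where $z=(t,\nu)$.

The first two properties give the elementary bound $\kappa_2(D)\le4N_S|D|$.

### 1.2 Signals with even channels

The value $W(0)$ is twice the trace of $R$ composed with time reversal [13]. A signal with many even channels therefore has a narrow peak at the origin. The following standard example will be used to show that several bounds are sharp.

**Example 1.** The Hermite function $h_n$ has the distribution $2(-1)^nL_n(4\pi|z|^2)e^{-2\pi|z|^2}$, where $L_n$ is the Laguerre polynomial [12]. For $0<\lambda<1$, take the channels $\sqrt{1+\lambda}\,\lambda^nh_{2n}$, $n\ge0$, and put $\sigma=(1-\lambda)/(1+\lambda)$. The generating function of the Laguerre polynomials gives

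$$
W(z)=e^{-2\pi\sigma|z|^2}+\sigma^{-1}e^{-2\pi|z|^2/\sigma}. \tag{1}
$$

The integrals of the $p$-th powers of the two terms are $\sigma^{-1}/(2p)$ and $\sigma^{1-p}/(2p)$, and the integral of their product is at most $1/2$.

Let $D$ be any fixed disc centered at the origin, and let $\sigma\to0$. The second term concentrates inside $D$, while the first stays bounded by one. Hence $\kappa_2(D)\to1/2$, and $\kappa_p(D)\to1$ for $p>2$.

## 2. Concentration in a region of arbitrarily small area

In Example 1, the autocorrelation is built from two operations, identity and reversal, and only the second has a concentrated distribution. In this section they are replaced by a group of $Q$ operations, of which all but the identity have concentrated distributions.

### 2.1 Discrete signals

For odd $N$ and indices taken modulo $N$, the distribution is

$$
W(n,k)=\sum_{m=0}^{N-1}R(n+m,n-m)e^{-4\pi jmk/N},\qquad \sum_{n,k}|W(n,k)|^2=N\|R\|_2^2 . \tag{2}
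$$

For one channel, $|W|\le\|R\|_2$. At least $(1-\varepsilon)N$ points are then needed to contain a fraction $1-\varepsilon$ of the sum in (2). The LFM signal $e^{2\pi jn^2/N}$ occupies exactly $N$ points.

**Theorem 1 (on discrete concentration).** *There is an absolute constant $C_0$ with the following property. Let $Q\ge2$ be a power of two and let $y\ge C_0Q^3$. Then there exist an odd squarefree $N$ with $y^{Q-1}\le N\le(2y)^{Q-1}$, a signal of length $N$, and a set $D$ of at most*

$$
2QN/y\le4Q\,N^{1-1/(Q-1)}
$$

*points that contains at least the fraction $1-1/Q$ of $\sum|W|^2$. The channels are orthonormal, and each has at most $Q$ nonzero samples.*

**Proof.**

*Choice of the length.* By Chebyshev's estimate, the interval $(y,2y]$ contains at least a constant multiple of $y/\log y$ primes. For sufficiently large $C_0$, this number is at least $Q^2$. Divide the interval into $Q$ equal parts. One part then contains $Q-1$ distinct odd primes, all lying in $[L,(1+1/Q)L]$ for some $L\ge y$.

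Write $Q=2^r$ and label these primes $\ell_v$ by the nonzero vectors $v\in\mathbb F_2^r$. Let $N$ be their product. For $u\in\mathbb F_2^r$, define

$$
N_u^+=\prod_{u\cdot v=0}\ell_v,\qquad N_u^-=\prod_{u\cdot v=1}\ell_v .
$$

The sequences $(u\cdot v)_v$ are the words of the simplex code [14]. If $u\ne0$, then $N_u^-$ has $Q/2$ prime factors and $N_u^+$ has only $Q/2-1$. Therefore

$$
N_u^+/N_u^-\le(1+1/Q)^{Q/2}/L\le2/y,\qquad u\neq0. \tag{3}
$$

*Choice of the channels.* By the Chinese remainder theorem, there is a unique residue $g_u$ modulo $N$ with

$$
g_u\equiv1\pmod{N_u^+},\qquad g_u\equiv-1\pmod{N_u^-}.
$$

These residues form a group of order $Q$, which acts on $\mathbb Z_N$ by multiplication. Take one channel for each orbit $O$, equal to $|O|^{-1/2}$ on $O$ and zero elsewhere.

A given element of $O$ is mapped to any given element of $O$ by exactly $Q/|O|$ group elements. It follows that

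$$
R=\frac1Q\sum_uP_u,\qquad P_u(n,n')=\begin{cases}1,&n'\equiv g_un,\\0,&\text{otherwise.}\end{cases} \tag{4}
$$

The matrix $R$ is an orthogonal projection whose rank is the number of orbits. Hence

$$
\|R\|_2^2=N_S\ge N/Q . \tag{5}
$$

*The distribution.* We have $P_u(n+m,n-m)=1$ exactly when $N_u^+\mid m$ and $N_u^-\mid n$. By (2), the distribution of $P_u$ equals $N_u^-$ on the grid

$$
\{(n,k):N_u^-\mid n,\ N_u^-\mid k\}
$$

and vanishes elsewhere. This grid has $(N_u^+)^2=N\cdot N_u^+/N_u^-$ points.

Let $D$ be the union of the grids with $u\ne0$. By (3), it has at most $2QN/y$ points. Outside $D$ only the identity $P_0$ contributes, so $W=1/Q$ there. The sum of $|W|^2$ outside $D$ is thus at most $N^2/Q^2$. By (2) and (5), the total is at least $N^2/Q$. ∎

**Example 2.** Apply the construction with $Q=4$ and the primes $11,13,17$, so that $N=2431$. There are $(2431+11+13+17)/4=618$ channels. The set $D$ has $11^2+13^2+17^2-2=577$ points, and it contains the fraction

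$$
1-\frac{2431^2-577}{16\cdot2431\cdot618}\approx0.754
$$

of $\sum|W|^2$. Any single signal, including an LFM signal, needs more than $1800$ points for this fraction.

### 2.2 Analog signals

**Theorem 2 (on the absence of an uncertainty principle).** *There is an absolute constant $C$ with the following property. For all $\varepsilon,\delta\in(0,1/2]$, there exist a signal with*

$$
N_S\le(\varepsilon\delta)^{-C/\varepsilon}
$$

*channels and a region $D$ with $|D|\le\delta$, such that $\kappa_p(D)\ge1-\varepsilon$ for every $2\le p<\infty$. The channels are real, orthonormal, smooth and compactly supported.*

**Proof.** Fix a real smooth pulse $\varphi$ of unit energy, supported in $[-1/4,1/4]$. Its distribution $W_\varphi$ is a Schwartz function that vanishes for $|t|\ge1/4$. Put

$$
w_l=\sup_{l\le\nu\le l+1}\int W_\varphi(t,\nu)^2\,dt,\qquad l\in\mathbb Z .
$$

Choose an integer $c\ge1$ such that, for every integer $T\ge1$,

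$$
\sum_lw_l\le c,\qquad\sum_{l\notin[-T,T-1]}w_l\le c/T. \tag{6}
$$

Take the signal of Theorem 1, with $Q$ and $y$ to be chosen later, and replace each channel $x_i(n)$ by

$$
x_i(t)=\sum_{n=0}^{N-1}x_i(n)\varphi(t-n).
$$

The shifted pulses are orthonormal, so (5) gives $\|W\|_2^2\ge N/Q$.

The cross-term of the pulses at $n$ and $n'$ is $W_\varphi(t-\frac{n+n'}2,\nu)e^{-2\pi j\nu(n-n')}$. By (4), $W=Q^{-1}\sum_uW_u$, where

$$
W_u(t,\nu)=\sum_{m=0}^{2N-2}W_\varphi\left(t-\tfrac m2,\nu\right)S_{u,m}(\nu),\qquad
S_{u,m}(\nu)=\sum_{n+n'=m}P_u(n,n')e^{-2\pi j\nu(n-n')}.
$$

Here $0\le n,n'<N$. Different values of $m$ occupy disjoint strips $|t-m/2|<1/4$. For $u=0$ we have $\|W_0\|_2=\sqrt N$.

*Terms with $u\neq0$.* Write $N^\pm=N_u^\pm$. For $n+n'=m$, the condition $P_u(n,n')=1$ means that $N^-\mid m$ and $2n\equiv m\pmod{N^+}$. Thus at most $2N^+$ strips are occupied.

In each occupied strip, $n$ runs through an arithmetic progression with step $N^+$ and at most $N^-$ terms. Orthogonality and summation of the geometric series give

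$$
\int_l^{l+1}|S_{u,m}|^2d\nu\le N^-,\qquad|S_{u,m}(\nu)|\le\frac1{2\operatorname{dist}(2N^+\nu,\mathbb Z)}. \tag{7}
$$

Put $T=3cQ^2$. Let $D_u$ be the part of the occupied strips in which

$$
|\nu|\le T\quad\text{and}\quad\operatorname{dist}(2N^+\nu,\mathbb Z)\le T/N^- .
$$

Each strip has width $1/2$, so (3) gives

$$
|D_u|\le N^+\cdot2T\cdot\frac{2T}{N^-}\le\frac{8T^2}y .
$$

We use the first estimate in (7) where $|\nu|>T$, and the second on the remaining excluded frequencies. Together with (6), this yields

$$
\iint_{D_u^c}|W_u|^2\le2N^+\left(\frac{cN^-}T+2c\int_{T/N^-}^\infty\frac{d\theta}{4\theta^2}\right)=\frac{3cN}T=\frac N{Q^2}.
$$

*The whole distribution.* Let $D=\bigcup_{u\ne0}D_u$. Then $|D|\le72c^2Q^5/y$, and

$$
\|W\|_{L^2(D^c)}\le\frac1Q\left(\sqrt N+(Q-1)\frac{\sqrt N}Q\right)\le\frac{2\sqrt N}Q .
$$

Therefore $\kappa_2(D)\ge1-4/Q$. Choose a power of two $Q\in[4/\varepsilon,8/\varepsilon)$ and put $y=\max(72c^2,C_0)Q^5/\delta$. Then $|D|\le\delta$ and

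$$
N_S\le N\le(2y)^{Q-1}\le(\varepsilon\delta)^{-C/\varepsilon}.
$$

*Exponents $p>2$.* Replace $D$ by a set of the same area on which $|W|$ takes its largest values. This does not decrease $\kappa_2$. For some $\eta\ge0$, we now have $|W|\ge\eta$ on $D$ and $|W|\le\eta$ outside $D$. Multiplying the density $W^2$ by $|W|^{p-2}$ therefore cannot decrease the share of $D$, and $\kappa_p(D)\ge\kappa_2(D)$. ∎

This signal fits the sensor model of [1]. Its components are identical non-overlapping pulses, and each sensor receives at most $Q$ of them. The gains are designed rather than random, so the cross-terms add coherently.

### 2.3 Optimality for regions formed by grids

For a divisor $d$ of $N$, the set $\{(n,k):d\mid n,\ d\mid k\}$ will be called a grid. For unions of grids, no signal can improve the exponent in Theorem 1.

**Theorem 3 (on unions of grids).** *Let $N$ be odd and squarefree, and let $0<\varepsilon<1$. Suppose that a union of grids $D$ contains at least the fraction $1-\varepsilon$ of $\sum|W|^2$ for some multivariate signal of length $N$. Then its number of points satisfies*

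$$
|D|\ge N^{1-\varepsilon/(1-\varepsilon)}\,e^{-\beta(N)/(1-\varepsilon)},\qquad\beta(N)=\sum_{\ell\mid N,\ \ell\text{ prime}}\frac{\log\ell}\ell .
$$

Since $\beta(N)=o(\log N)$, for fixed $\varepsilon=1/Q$ this bound is $N^{1-1/(Q-1)-o(1)}$.

**Proof.** Fix a prime $\ell\mid N$. Using $\mathbb Z_N\cong\mathbb Z_\ell\times\mathbb Z_{N/\ell}$, write $R$ as a block matrix $(R_{\mu,\mu'})_{\mu,\mu'\in\mathbb Z_\ell}$. By (2), the values of $W$ on the grid with $d=\ell$ are the values of the length $N/\ell$ distribution of the matrix

$$
R'=\sum_\mu R_{\mu,-\mu}.
$$

Choose an orthonormal basis of $\mathbb R^\ell$ with $(\ell+1)/2$ even and $(\ell-1)/2$ odd vectors. In this basis, $R'=R_e-R_o$, where $R_e$ and $R_o$ are the sums of the diagonal blocks of $R$ that belong to the even and to the odd vectors. Both sums are positive semidefinite, so their inner product is nonnegative. Hence

$$
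\|R'\|_2^2\le\|R_e\|_2^2+\|R_o\|_2^2\le\frac{\ell+1}2\|R\|_2^2,
$$

where the last step is the Cauchy–Schwarz inequality. By (2), this grid contains at most the fraction $(\ell+1)/(2\ell)$ of $\sum|W|^2$.

We now average over the primes, as in the proof of Plotkin's bound [14]. With respect to the weights $|W|^2/\sum|W|^2$, the mean of $\log\gcd(n,k,N)$ is at most $\frac12(\log N+\beta(N))$. Every grid contained in $D$ has $(N/d)^2\le|D|$, so $\gcd(n,k,N)\ge N/\sqrt{|D|}$ on $D$. Consequently,

$$
(1-\varepsilon)\log\frac N{\sqrt{|D|}}\le\frac{\log N+\beta(N)}2,
$$

which is the claim. ∎

## 3. Bounds that hold for any number of sensors

The bounds in this section concern analog signals. They all follow from the positivity of the autocorrelation.

### 3.1 Spectrum of a product of distributions

For two single-channel signals, the first inequality below is an equality. It is then a form of the identity used in [7, 8].

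**Lemma.** *Let $W$ and $V$ be the distributions of two multivariate signals, and let $F(z)=\iint W(w-z)V(w)\,dw$. Then $F\ge0$, and for $z=(t_0,\nu_0)$,*

$$
\big|\widehat{WV}(-2\nu_0,2t_0)\big|^2\le F(z)F(-z).
$$

*Consequently, for $1\le s<\infty$,*

$$
\|\widehat{WV}\|_s\le4^{1/s}\|F\|_s. \tag{8}
$$

**Proof.** Let $R$ and $S$ be the two autocorrelations. Define

$$
(U_zx)(t)=e^{2\pi j\nu_0(t-t_0/2)}x(t-t_0),
$$

so that $U_z^*=U_{-z}$. The distribution of $U_zRU_z^*$ is $W(\cdot-z)$. The operator $U_zRU_z$ has the kernel $e^{2\pi j\nu_0(t_1+t_2)}R(t_1-t_0,t_2+t_0)$, so its distribution is $e^{4\pi j(\nu_0t-t_0\nu)}W(t,\nu)$.

Put $T_z=S^{1/2}U_zR^{1/2}$. Since the map from kernels to distributions is unitary,

$$
F(z)=\operatorname{tr}(U_zRU_z^*S)=\|T_z\|_2^2,\qquad
\widehat{WV}(-2\nu_0,2t_0)=\operatorname{tr}(U_zRU_zS)=\operatorname{tr}(T_zT_{-z}^*).
$$

The pointwise bound is now the Cauchy–Schwarz inequality. To obtain (8), raise it to the power $s/2$ and integrate. The change of variables has Jacobian $4$, and $\int F(z)^{s/2}F(-z)^{s/2}dz\le\int F^s$. ∎

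### 3.2 Arbitrary regions

For one channel, the next inequality follows by combining Lieb's upper bound on $\|W\|_{p'}/E$ with his lower bound on $\|W\|_p/E$ [6]. For $p>1$, that lower bound fails for multivariate signals, as Example 1 shows. The sharp bound on the ratio nevertheless remains valid for $p\le4/3$.

**Theorem 4 (on the ratio of norms).** *Let $1\le p\le4/3$. For every multivariate signal with $W\in L^p$,*

$$
\|W\|_{p'}\le\frac{(2p)^{1/p}}{(2p')^{1/p'}}\,\|W\|_p, \tag{9}
$$

*where the constant is $2$ for $p=1$. Equality holds for a single Gaussian pulse. Every region satisfies*

$$
\kappa_p(D)\le(2|D|)^{2-p}. \tag{10}
$$

*Neither the exponent $p'$ in (9) nor the exponent $2-p$ in (10) can be increased, whatever the constant.*

**Proof.** As in [6], two sharp inequalities of Beckner [15] are combined. Put $B_s=s^{1/s}/s'^{1/s'}$, with $B_1=1$. In $\mathbb R^2$, they state that

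$$
\|\widehat g\|_{s'}\le B_s\|g\|_s\quad(1\le s\le2),\qquad
\|g*h\|_s\le\frac{B_p^2}{B_s}\|g\|_p\|h\|_p\quad\left(\frac1s=\frac2p-1\right).
$$

Define $s$ by $1/s=2/p-1$. Then $s'=p'/2$, and the condition $p\le4/3$ is exactly $s\le2$. Apply the first inequality to the inverse Fourier transform, then (8) with $V=W$, and then the second inequality:

$$
\|W\|_{p'}^2=\|W^2\|_{s'}\le B_s\|\widehat{W^2}\|_s\le4^{1/s}B_s\|F\|_s\le4^{1/s}B_p^2\|W\|_p^2 .
$$

Since $1/s=1/p-1/p'$, this is (9). The Gaussian pulse gives equality because $\|\Gamma\|_p=2(2p)^{-1/p}$.

Hölder's inequality gives $\iint_D|W|^p\le|D|^{2-p}\|W\|_{p'}^p$. Since $p/s=2-p$ and $B_p\le1$, (10) follows.

For the distribution (1), as $\sigma\to0$, the norm $\|W\|_p$ is of order $\sigma^{-1/p}$, and $\|W\|_q$ is of order $\sigma^{-1/q'}$ for $q\ge2$. Their ratio is unbounded if $q>p'$. On the centered disc of area $\sigma$, the value of $\kappa_p$ is at least a constant multiple of $\sigma^{2-p}$. This proves the last statement. ∎

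### 3.3 Convex regions

**Theorem 5 (on convex regions).** *For every multivariate signal and every convex region with $0<|D|<\infty$,*

$$
\kappa_p(D)\le e^{2\pi p|D|}(2|D|)^{2-p}\quad(1\le p<2),\qquad
\kappa_2(D)\le\left(\frac1{\sqrt2}+2\sqrt{|D|}\right)^2. \tag{11}
$$

*As $a\to0$, the supremum of $\kappa_p(D)$ over all signals and all convex regions of area $a$ tends to $0$ for $1\le p<2$, to $1/2$ for $p=2$, and to $1$ for $2<p<\infty$.*

**Proof.** The rectangle circumscribed about $D$ with one side parallel to a diameter of $D$ has area at most $2|D|$. After an affine map with determinant one, we may therefore assume that $D\subset[-b,b]^2$, where $4b^2=2|D|$.

*Case $p<2$.* Apply (8) with $V=\Gamma$ and $s=p$. Since $\|\Gamma\|_1=1$, the Hausdorff–Young and Young inequalities give

$$
\|W\Gamma\|_{p'}\le\|\widehat{W\Gamma}\|_p\le4^{1/p}\|W\|_p .
$$

On the square, $\Gamma\ge2e^{-2\pi|D|}$. Hence $\|W\|_{L^{p'}(D)}\le2^{2/p-1}e^{2\pi|D|}\|W\|_p$, and Hölder's inequality gives the first bound in (11).

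*Case $p=2$.* Normalize $\|R\|_2=1$. Write $R=R_++R_-$, where the two kernels are the restrictions of $R$ to $t_1t_2>0$ and to $t_1t_2<0$. Let $W_\pm$ be their distributions, and let $J$ be multiplication by $\operatorname{sign}t$. Both $R$ and $JRJ$ are positive semidefinite, so

$$
0\le\operatorname{tr}(JRJR)=\|R_+\|_2^2-\|R_-\|_2^2 .
$$

Hence $\|W_-\|_2\le1/\sqrt2$.

The integral that defines $W_+(t,\nu)$ extends only over $|\tau|<2|t|$. For $|t|\le b$, the Cauchy–Schwarz inequality gives

$$
|W_+(t,\nu)|^2\le4b\int\left|R\left(t+\tfrac\tau2,t-\tfrac\tau2\right)\right|^2d\tau .
$$

Integration over the square yields $\iint_D|W_+|^2\le8b^2=4|D|$. The triangle inequality gives the second bound in (11).

The three limits follow from (11) and Example 1. ∎

### 3.4 Required number of sensors

The elementary bound shows that a number of sensors of order $1/\delta$ is necessary in Theorem 2. The lemma shows that this number must also grow as $\varepsilon$ decreases.

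**Theorem 6 (on the number of sensors).** *Let $0<\varepsilon,\delta\le1/10$. If $|D|\le\delta$ and $\kappa_2(D)\ge1-\varepsilon$, then*

$$
N_S\ge\frac1{128\,\varepsilon\delta}.
$$

**Proof.** Assume that $N_S$ is finite and normalize $\|W\|_2=1$. For $V=W$ we have $|\widehat F|=|\widehat W|^2$. Plancherel's theorem and (8) with $s=2$ therefore give

$$
\|W\|_4\le\sqrt2\,\|\widehat W\|_4 .
$$

Write $W=G+H$, where $G$ is the restriction of $W$ to $D$. Then $|\widehat G|\le\|G\|_1\le\sqrt\delta$, and so $|\widehat H|\le\sqrt{N_S}+\sqrt\delta\le\sqrt{2N_S}$. Since $\|G\|_2^2\le1$ and $\|H\|_2^2\le\varepsilon$, it follows that

$$
\|\widehat G\|_4^4\le\delta,\qquad\|\widehat H\|_4^4\le2\varepsilon N_S .
$$

On the other hand, $1-\varepsilon\le\iint_DW^2\le\sqrt\delta\,\|W\|_4^2$. Combining these estimates,

$$
\sqrt{1-\varepsilon}\le\sqrt{2\delta}+(8\varepsilon\delta N_S)^{1/4}.
$$

Since $\sqrt{0.9}-\sqrt{0.2}>1/2$, we obtain $8\varepsilon\delta N_S\ge1/16$. ∎

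## Conclusion

With sufficiently many sensors, almost all of the squared norm of the multivariate Wigner distribution can be placed in a region of arbitrarily small area. In the discrete case, this region can be smaller than the support of an LFM signal by any prescribed factor. The statement concerns the norm of the distribution, and therefore the accuracy of its inversion, rather than the energy of the signal. Convex regions of vanishing area hold at most one half of the squared norm in the limit, and for $1\le p\le4/3$ a single Gaussian pulse remains optimal for the ratio of conjugate norms.

Two questions are not settled here. The first is whether (9) holds for $4/3<p<2$. The second is the exact number of sensors needed for arbitrary regions: for $\varepsilon,\delta\le1/10$, Theorems 2 and 6 place it between $1/(128\varepsilon\delta)$ and $(\varepsilon\delta)^{-C/\varepsilon}$. The construction has been shown to be optimal only in its exponent, and only for discrete regions that are unions of grids.
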